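# Estimating abundance from pooled grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several observers search the same Poisson population, and only a histogram of their pooled detection distances is kept. Detections are independent and follow a common unknown non-increasing detection function, whose average is bounded below but whose value at zero is not known. Suppose that there are about $N$ objects and $m\le N$ classes of equal length. Then abundance has a uniformly consistent estimator if and only if $m^3\log m/N\to\infty$. If the detection function is also continuous and linear on each class, the condition becomes $m^4/N\to\infty$. Under monotonicity alone, the minimax relative error has exact order $N^{2/3}m^{-2}(\log N)^{-5/3}$ for $N^{1/3+\varepsilon}\le m\le N^{4/9-\varepsilon}$, and $m^{-1/2}$ for $m\ge N^{4/9}$.

*Keywords:* Counts; Distance sampling; Isotonic regression; Minimax rates; Variance estimation

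## 1. Introduction

This paper asks how much one histogram of detection distances reveals about the number of objects that were there to be found. The question comes from the example of Woodroofe and Zhang (1999). Eleven observers searched for the same 150 wooden stakes. Their 642 detections were pooled into 20 classes, and a non-increasing piecewise linear density was fitted as if the distances were independent. Abundance was then computed from the fitted density at zero, as in Buckland et al. (1993), a step that requires certain detection at distance zero. Pooled distances are not independent, however. A class that happens to hold many stakes tends to have a large count for every observer. The histogram is therefore rougher than independent sampling would make it, by a relative amount that is inversely proportional to the number of stakes. So abundance might be recovered from the irregularities that an isotonic fit removes. The difficulty is that a monotone detection function can be rough too.

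That unmatched repeat detections carry information about abundance is known from Royle (2004), Riddle et al. (2010) and Stevenson et al. (2019), who use parametric models for separate counts or ungrouped positions. With separate counts, the unknown mean cancels from the difference between two observers. After pooling it does not, and a variance must be estimated in the presence of an unknown monotone mean. Meyer and Woodroofe (2000) use isotonic residuals for this purpose. Minimax rates are available for Hölder means: see Wang et al. (2008) for equally spaced designs, where the mean contributes the square of its largest permitted increment, and Shen et al. (2020) and Aronow and Lopatto (2026) for random designs. Grouped counts lead to monotone means whose range is large compared with the noise, and for these no minimax rate appears to be known. In the intermediate range of the abstract, a monotone mean with average increment $\delta$ turns out to contribute $\delta^{4/3}(\log m)^{-5/3}$, rather than $\delta^2$.

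An estimator is constructed in Section 2, and its error is bounded in Section 3. Matching lower bounds are proved in Section 4. Section 5 determines when consistent estimation is possible, both under monotonicity alone and in the piecewise linear class of Woodroofe and Zhang. Several tools are borrowed. Squared differences are used as in Rice (1984), unbiased estimates of polynomials as in Lepski et al. (1999), and the resolving power of Chebyshev polynomials near an endpoint as in Wu and Yang (2019). Hiding variance in a random mean by matching moments is the method of Wang et al. (2008). The new steps are a polynomial weight that combines many window lengths and a pair of random monotone sequences that conceal white noise.

## 2. The estimator

### 2.1. The pooled counts

Let the distances of the objects form a Poisson process of intensity $\lambda$ on $[0,1]$. Each of a known number $J\ge2$ of observers detects an object at $x$ with probability $g(x)$, and all detections are independent given the objects. Only the total numbers of detections $n_k$ in the classes $I_k=((k-1)/m,k/m]$ are recorded. These are independent compound Poisson variables with jumps at most $J$, and

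$$Ez^{n_k}=\exp\Big\{\sum_{r=1}^J\gamma_r(z-1)^r\Big\},\qquad \gamma_r=\binom Jr\lambda\int_{I_k}g^r. \tag{1}$$

Fix $0<a<1$, $0<\alpha<1/2$ and $0<\varepsilon<1/18$. Let $\mathscr G$ be the class of non-increasing $g:[0,1]\to[0,1]$ with $\int g\ge a$. Let $\mathscr G_1$ consist of those members that are continuous and linear on each class. Define $R(\mathscr G)$ to be the infimum of the $r$ for which some estimator satisfies

$$P\{|\hat\lambda/\lambda-1|>r\}\le\alpha\quad\text{for all }\lambda\in[N,2N],\ g\in\mathscr G,$$

and define $R(\mathscr G_1)$ likewise. Knowing the order of magnitude $N$ is a mild requirement, since the total count has mean between $aJ\lambda$ and $J\lambda$.

Throughout, $N\to\infty$ and $m=m(N)\le N$. Positive constants $c,C$ may depend on $J,a,\alpha,\varepsilon$, and stochastic bounds are uniform in $\lambda$ and $g$. Let

$$\nu=N/m,\qquad \delta=\sqrt\nu/m,\qquad \theta=\frac{(J-1)m}{J\lambda},\qquad v_\lambda(x)=x+\theta x^2 .$$

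The means $\mu_k=En_k$ are non-increasing and at most $2J\nu$. Also $\mu_k\ge c\nu$ for $k\le am/2$, since $g(a/2)\ge a/2$. By (1),

$$\operatorname{Var}n_k=v_\lambda(\mu_k)+\eta_k,\qquad \eta_k\ge0,\quad \sum_k\eta_k\le C\nu, \tag{2}$$

because $\eta_k$ is $J(J-1)\lambda/m$ times the variance of $g$ over $I_k$. Next let

$$A_i=\tfrac12\big[(n_{3i+1}-n_{3i+2})^2-n_{3i+1}-n_{3i+2}\big],\qquad B_i=n_{3i+1}n_{3i+2},$$

$G_i=(A_i-\theta B_i)/\nu$, and $d_i=(\mu_{3i+1}-\mu_{3i+2})/\sqrt\nu$. Then $d_i\ge0$ and $\sum d_i\le Cm\delta$. The fourth central moments of the counts are $O(\nu^2)$, and so

$$EG_i=\frac{1+\theta}2d_i^2+\frac{\eta_{3i+1}+\eta_{3i+2}}{2\nu},\qquad \operatorname{Var}G_i\le C(1+d_i^2). \tag{3}$$

This suggests the estimator

$$\hat\theta=\frac{\sum w_iA_i}{\sum w_iB_i},\qquad \hat\lambda=\frac{(J-1)m}{J\hat\theta}. \tag{4}$$

The weights $w_i$ will depend only on the unused counts $n_3,n_6,\ldots$, and will have small expectation wherever $d_i$ is large.

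### 2.2. Some polynomials

Let $K=16^M$ and $b_j=16^{-j}K^2$. Let $r_j=2^{-j}K$ for $0\le j\le M$, and $r_{M+1}=0$. Divide the first $K$ factors of Euler's product for $\sin(\pi\sqrt z)/(\pi\sqrt z)$ into the groups

$$Q_j(z)=\prod_{r_j<q\le r_{j-1}}(1-z/q^2),\qquad j=1,\ldots,M+1 .$$

For odd $n$, define $\psi_n(K^2\sin^2x)=\sin(nx)/(n\sin x)$. This is a polynomial of degree $(n-1)/2$ with zeros $K^2\sin^2(i\pi/n)$, $1\le i<n/2$. On $[0,K^2]$,

$$\psi_n(z)^2\le\min\{1,K^2/(n^2z)\},\qquad \psi_n(z)\ge1-n^2z/K^2, \tag{5}$$

where the second bound follows from Markov's inequality for derivatives of polynomials.

For $j\le M$, let $\kappa_j=17b_j/r_j$, and let $T_j$ be the Taylor polynomial of $1/Q_j$ at zero of degree $\kappa_j$. Let the polynomial $\chi_j(z)$ be the probability of at least $\kappa_j$ successes in $2\kappa_j$ independent trials with success probability $\psi_n(z)^2$, where $n=6\cdot4^j+1$. Finally, let

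$$F_j=Q_jT_j\chi_j\quad(j\le M),\qquad F_{M+1}=Q_{M+1}\,(\psi_{4^M+1})^{20\cdot2^M}.$$

Counting degrees gives $\deg F_j\le C2^{-j}K$. Write $F_j(z)^2=\sum_pc_{jp}z^p$, and let $D\le CK$ be the largest degree of these squares.

### 2.3. The weights

Suppose that $m\ge N^{1/3+\varepsilon}$. For the *simple weights*, let $K=1$. For the *refined weights*, let $K$ be the largest power of 16 not exceeding $c_1\log N$, where $c_1$ is a small constant. With a large constant $\Lambda$, let

$$S=(\Lambda^2\delta K)^{1/3},\qquad s=S/K^2,\qquad \ell\sim S/(\Lambda\delta),$$

where $\ell$ is an integer, divisible by $256^{M+1}D$ in the refined case. Then $S\to0$, $\ell S^2\sim\Lambda K$, and $\ell\asymp K^{1/3}mN^{-1/3}$. The sums in (4) extend over $2\ell<i\le m/3-2\ell$. Let

$$V_{iv}=\frac{n_{3(i-v)}-n_{3(i+v)}}{\sqrt\nu},\qquad \hat X_i=\frac1\ell\sum_{\ell<v\le2\ell}V_{iv}.$$

The simple weights are $w_i=1\{\hat X_i\le S/2\}$.

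For the refined weights, let $\ell_j=256^{-j}\ell$. For $1\le t\le D$, let $Z_{ijt}$ be the average of $V_{iv}/s$ over those $\ell_j<v\le2\ell_j$ with $v\equiv t \pmod D$. Then

$$w_i=1\{\hat X_i\le S/2\}\prod_{j=1}^{M+1}\sum_pc_{jp}Z_{ij1}\cdots Z_{ijp}. \tag{6}$$

For fixed $i$, the variables $\hat X_i$ and $Z_{ijt}$ are independent. The indicator suppresses drops larger than $S$, and the polynomial suppresses those between $s$ and $S$. Short windows are noisy, so they are given few factors.

**Example.** For the wooden stake data in Table 1 of Woodroofe and Zhang (1999), the ratio in (4), formed from all 19 adjacent pairs with equal weights, is $1347/25423=0.053$. Independent distances correspond to $\theta=0$, and 150 stakes to $\theta=0.121$. With only 20 classes, the resulting $\hat\lambda\approx340$ gives no more than the order of magnitude. The results below are asymptotic, and the refined weights are not proposed for samples of this size.

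## 3. Convergence

**Lemma 1.** *Let $M$ be sufficiently large. Then $|F_j|\le1$ on $[0,b_j]$ for every $j$. If $K^2\ge z_1\ge\cdots\ge z_{M+1}\ge0$, then*

$$1-C\Big(z_{M+1}+\sum_{j\le M}\frac{z_j}{b_j}\Big)\le\prod_{j=1}^{M+1}F_j(z_j)^2\le\min\Big\{1,\frac1{z_{M+1}}\Big\}. \tag{7}$$

**Proof.** Let $j\le M$. The Taylor coefficients of $1/Q_j$ are positive, and $1/Q_j(b_j)\le\exp(2b_j/r_j)\le e^{\kappa_j}$. So, on $[0,b_j]$,

$$0\le1-Q_jT_j\le\min\{1,(ez/b_j)^{\kappa_j}\}\le ez/b_j .$$

Also $0\le1-\chi_j\le2(1-\psi_n^2)\le Cz/b_j$, by (5). Thus $0\le F_j\le1$ and $F_j\ge1-Cz/b_j$ on $[0,b_j]$. On $[b_j,K^2]$, one has $T_j\le(ez/b_j)^{\kappa_j}$ and $\chi_j\le(4\psi_n^2)^{\kappa_j}\le(b_j/9z)^{\kappa_j}$. Hence

$$|F_j|\le e^{-\kappa_j}|Q_j|\quad\text{on }[b_j,K^2]. \tag{8}$$

The smallest zero of $\psi_{4^M+1}$ lies in $[b_M,10b_M]$, and $b_M/r_M=2^M$. So the second factor of $F_{M+1}$ is at most $e^{-2z/r_M}$ on $[0,b_M]$. There Euler's product gives $|Q_{M+1}(z)|\le e^{2z/r_M}|\sin(\pi\sqrt z)|/(\pi\sqrt z)$. It follows that

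$$F_{M+1}(z)^2\le\min\{1,1/z\}\quad\text{on }[0,b_M]. \tag{9}$$

Moreover, $F_{M+1}\ge1-Cz$ on $[0,1]$, by (5). This proves the first assertion and the lower bound in (7).

For the upper bound, let

$$U(r,z)=\int_0^r\log|1-z/q^2|\,dq=r\big[(1+x)\log(1+x)+(1-x)\log|1-x|\big],\qquad x=\sqrt z/r,$$

and $U(0,z)=0$. Then $U$ is non-negative and non-decreasing in $z$, and $U(r,z)\le2z/r$ for $z\le r^2$. The integrand decreases for $q<\sqrt z$, and is increasing and non-positive for $q>\sqrt z$. Compare the term $q$ of $\log|Q_j|$ with the integral over $[q-1,q]$ in the first case and over $[q,q+1]$ in the second, discarding the last term in the second case. This omits at most one unit interval, on which the integrand is at least $\log(|q-\sqrt z|/K)$. Therefore

$$\log|Q_j(z)|\le U(r_{j-1},z)-U(r_j,z)+\log K+2. \tag{10}$$

Call $j\le M$ *high* if $z_j>b_j$, and call $M+1$ high if $M$ is. Consider a maximal run $p,\ldots,p'$ of high indices. Then $p\le M$ and $z_p\le b_{p-1}$. Since $U(r_j,z_{j+1})\le U(r_j,z_j)$, the terms $U$ in (10), summed over the run, total at most

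$$U(r_{p-1},z_p)\le2b_{p-1}/r_{p-1}=16b_p/r_p .$$

By (8) and $|F_{M+1}|\le|Q_{M+1}|$,

$$\prod_{j=p}^{p'}|F_j(z_j)|\le\exp\{-b_p/r_p+(M+1)(\log K+2)\}\le1/K$$

for large $M$, because $b_p/r_p\ge2^M$. Indices that are not high contribute factors of at most one. So the product in (7) is at most $K^{-2}$ if some index is high, and (9) applies otherwise. □

Let $X_i=E\hat X_i$ and $y_i=1+X_i/S$. In the rest of this section, the constants in factors $e^{CK}$ do not depend on $c_1$. Take $c_1$ so small that each such factor is at most $N^{\varepsilon/2}$.

**Lemma 2.** *If $\Lambda$ is sufficiently large, then both kinds of weights satisfy the following for large $N$:*

(i) $\|w_i\|_2\le\exp(CK-y_i^2)$;

(ii) $d_i|Ew_i|\le2s$, *and* $Ew_i\ge-o(1)$ *uniformly in $i$;*

(iii) $Ew_i\ge1/2$ *for all but $am/12$ values of $i$.*

**Proof.** Consider the refined weights. For the simple ones, omit the product in (6) throughout. The constants $c,C$ in this proof do not depend on $\Lambda\ge1$.

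The means $EV_{iv}$ are non-decreasing in $v$ and at least $d_i$. So $z_{ij}=EZ_{ij1}$ satisfies

$$X_i\ge sz_{i1}\ge\cdots\ge sz_{i,M+1}\ge d_i,\qquad |EZ_{ijt}-z_{ij}|\le DX_i/(s\ell_j), \tag{11}$$

the last by telescoping. Further,

$$\|Z_{ijt}\|_2\le\big[X_i+C(D/\ell_j)^{1/2}\big]/s\le C\,256^jb_jy_i .$$

A polynomial of degree $d$ that is bounded by one on $[0,1]$ has coefficients whose absolute values sum to at most $12^d$, by Bernstein's growth lemma and Cauchy's estimate. By Lemma 1 and independence, the product in (6) therefore has $L^2$ norm at most

$$\prod_j(C\,256^jy_i)^{C2^{-j}K}\le(Cy_i)^{CK}. \tag{12}$$

Suppose first that $X_i>S$. Since $X_i\le2J\sqrt\nu$, Bernstein's inequality for compound Poisson variables gives

$$P\{\hat X_i\le S/2\}\le\exp(-c\ell X_i^2)\le\exp(-c\Lambda Ky_i^2).$$

With (12), this yields $\|w_i\|_2\le\exp(-Ky_i^2)$ for large $\Lambda$. Assertions (i) and (ii) follow, since $d_i\le Sy_i$ and $y_i>2$. (The simple weights are non-negative, and $K\to\infty$ for the refined ones.)

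Suppose next that $X_i\le S$. Then (i) follows from (12). The expectation of the product in (6) is a polynomial of degree at most $CK$ in the numbers $EZ_{ijt}\in[0,K^2]$. By (11) and the coefficient bound, it differs from $\prod_jF_j(z_{ij})^2$ by at most $e^{CK}/\ell$, which is at most $K^{-2}$ for large $N$. So (7) and (11) give $d_i|Ew_i|\le s+SK^{-2}=2s$ and $Ew_i\ge-K^{-2}$.

Finally, $\sum_iEV_{iv}\le Cvm\delta$ by telescoping. Hence

$$\sum_i\Big(\frac{X_i}S+z_{i,M+1}+\sum_{j\le M}\frac{z_{ij}}{b_j}\Big)\le\frac{Cm}\Lambda .$$

All but $Cm\Lambda^{-1/2}$ of the summands are at most $\Lambda^{-1/2}$. For these $i$, Chebyshev's inequality gives $P\{\hat X_i>S/2\}\le C/\Lambda$, and (iii) follows from the lower bound in (7). □

**Theorem 1.** *If $N^{1/3+\varepsilon}\le m\le N$, then the simple weights give*

$$\hat\lambda/\lambda-1=O_p\big(m^{-1/2}+N^{2/3}m^{-2}\big).$$

*If also $m\le N^{4/9-\varepsilon}$, then the refined weights give*

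$$\hat\lambda/\lambda-1=O_p\big(N^{2/3}m^{-2}(\log N)^{-5/3}\big).$$

**Proof.** Write

$$\nu(\hat\theta-\theta)=\frac{\sum w_iG_i}{\nu^{-2}\sum w_iB_i}.$$

The pairs $(A_i,B_i)$ are independent of each other and of all the weights. About $am/6$ of them have $EB_i\ge c\nu^2$. So the denominator has mean at least $cm$, by (ii) and (iii). Its terms are independent when their indices differ by more than $4\ell$, so its variance is at most $e^{CK}m\ell=o(m^2)$.

Split the numerator into three parts, using (3). First, $\sum w_i(G_i-EG_i)$ has second moment at most $C\sum\|w_i\|_2^2(1+d_i^2)\le e^{CK}m$, by (i). Second, the terms involving the $\eta_k$ have total $L^1$ norm at most $e^{CK}$. The third part is a bounded multiple of $\sum w_id_i^2$, whose mean is at most $2s\sum d_i\le Cms\delta$ in absolute value.

To bound the variance of this last sum, divide the indices into consecutive groups of at most $\ell$, all but the last of size $\ell$. If $\Sigma$ is the sum of the $d_i$ in a group, then $X_i\ge\Sigma$ for each of its members. So the group contributes a variable with $L^2$ norm at most $e^{CK}\Sigma^2\exp(-\Sigma^2/S^2)\le e^{CK}$. Groups more than five apart are independent, and the variance is at most $e^{CK}m$.

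Since $\nu\theta\asymp1$, it follows that

$$\hat\theta/\theta-1=O_p\big(s\delta+e^{CK}m^{-1/2}\big),\qquad s\delta\asymp N^{2/3}m^{-2}K^{-5/3}.$$

This proves the first assertion. The second follows because $N^{2/3}m^{-2}\ge N^{3\varepsilon/2}m^{-1/2}$ when $m\le N^{4/9-\varepsilon}$. □

## 4. Lower bounds

Let $\lambda_0=N$ and $\lambda_1=(1+t)N$, where $0<t\le1$. Suppose that $g$ can be given a prior under each value so that the two laws of the counts have total variation distance $\mathrm{TV}<1-2\alpha$. Then $R\ge t/3$, since a more accurate estimator would distinguish them. The Hellinger distance $H$ dominates $\mathrm{TV}$, and $H^2$ is subadditive over products.

For $\gamma\in\mathbb R^J$, let $P_\gamma$ be the signed measure with generating function (1). Write the exponent as $\sum_j\rho_j(\gamma)(z^j-1)$. Then $P_\gamma$ is a probability law if all $\rho_j\ge0$. For the count $n_k$,

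$$\rho_j=\binom Jj\lambda\int_{I_k}g^j(1-g)^{J-j},$$

which is at least $c\nu$ if $g$ stays away from 0 and 1.

**Lemma 3.** *If $\rho_j(\gamma),\rho_j(\gamma')\ge c\nu$ for all $j$, then $H(P_\gamma,P_{\gamma'})\le C\sum_r|\gamma_r-\gamma'_r|\nu^{-r/2}$.*

**Proof.** Let $\nabla p(x)=p(x-1)-p(x)$. Then $\partial P_\gamma/\partial\gamma_r=\nabla^rP_\gamma$. If $p$ is Poisson with mean $\rho_1$, the norms of the Charlier polynomials give $\sum(\nabla^rp)^2/p=r!\rho_1^{-r}$. By the Cauchy–Schwarz inequality, convolving $p$ with a probability law cannot increase this sum. So $\partial\sqrt{P_\gamma}/\partial\gamma_r$ has $\ell^2$ norm at most $C\nu^{-r/2}$. Now integrate along the segment from $\gamma$ to $\gamma'$. □

The next lemma reduces the problem to a normal one. Fix $a<p'<p''<1$, and let $p_1,\ldots,p_m\in[p',p'']$. For $h=0,1$ and $u\in\mathbb R^m$, let $\mathbb P_{h,u}$ be the law of the counts when $\lambda=\lambda_h$ and $g$ is constant on classes, with

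$$\mu_k=J\nu p_k+u_k\sqrt{\beta\nu}. \tag{13}$$

Here $\beta$ is a constant. If $t$ is small, $N$ is large and all $|u_k|\le\log N$, then $g$ takes values in a fixed compact subset of $(a,1)$. Let

$$\tau_k^2=\frac{J(J-1)p_k^2\,t}{\beta(1+t)},\qquad \mathbb N_{0,u}=\bigotimes_k\mathcal N(u_k,1+\tau_k^2),\qquad \mathbb N_{1,u}=\bigotimes_k\mathcal N(u_k,1).$$

This construction is used only for $m\le N^{4/9}$.

**Lemma 4.** *There are $\beta,t_0>0$ with the following property. If $m\le N^{4/9}$, $t\le t_0$, and $\pi_0,\pi_1$ are priors on $[-\log N,\log N]^m$, then*

$$\mathrm{TV}\Big(\int\mathbb P_{0,u}\,d\pi_0,\int\mathbb P_{1,u}\,d\pi_1\Big)\le\mathrm{TV}\Big(\int\mathbb N_{0,u}\,d\pi_0,\int\mathbb N_{1,u}\,d\pi_1\Big)+o(1).$$

**Proof.** Consider one class and drop $k$. Let $\gamma^*$ be its parameter when $h=1$ and $u=0$, so that all $\rho_j(\gamma^*)\ge c\nu$. With unit vectors $e_r$, let

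$$\gamma(y)=\gamma^*+y\sqrt{\beta\nu}\,e_1-\tfrac12\beta\nu e_2 .$$

For small $\beta$, $P_{\gamma(y)}$ is a probability law whenever $y\ge-c\sqrt{\nu/\beta}$. For other $y$, its total variation norm is at most $\exp(2|y|\sqrt{\beta\nu})\le\exp(y^2/20)$. Take $t_0$ so small that $\tau\le1$.

By (1), the mixture of $P_{\gamma(y)}$ over $y\sim\mathcal N(u,\sigma^2)$ is exactly $P_{\tilde\gamma}$, where

$$\tilde\gamma=\gamma^*+u\sqrt{\beta\nu}\,e_1+\tfrac12\beta\nu(\sigma^2-1)e_2 .$$

Replace $P_{\gamma(y)}$ by a point mass for $y<-c\sqrt{\nu/\beta}$. This gives a Markov kernel that depends on neither $h$ nor $u$. For $1\le\sigma^2\le2$ and $|u|\le\log N$, the replacement changes the mixture by $O(e^{-c\nu})$.

Take $\sigma^2=1+\tau^2$ for $h=0$ and $\sigma^2=1$ for $h=1$. By the choice of $\tau$, the difference between $\tilde\gamma$ and the true parameter of the count is zero in the first coordinate, $O(\sqrt\nu\log N)$ in the second, and $O(\nu)$ in the others. Lemma 3 bounds the Hellinger distance by $C\nu^{-1/2}\log N$. So the product kernel carries $\mathbb N_{h,u}$ to within $C(m/\nu)^{1/2}\log N=o(1)$ of $\mathbb P_{h,u}$, uniformly in $u$. Kernels do not increase total variation, and the lemma follows. □

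**Lemma 5.** *Let $K=\lceil\log N\rceil$, $L\ge N^\varepsilon$ and $\tau^2\le c/(KL^2)$, with $c$ sufficiently small. For large $N$ there are probability measures $\pi_0,\pi_1$ on*

$$\{u\in\mathbb R^L:\ 2\sqrt{K/L}\ge u_1\ge\cdots\ge u_L\ge0\}$$

*for which* $\mathrm{TV}\big(\pi_0*\mathcal N(0,(1+\tau^2)I),\ \pi_1*\mathcal N(0,I)\big)\le C/N$.

**Proof.** Let $\varphi$ be the standard normal density on $\mathbb R^L$. The second moments of Hermite polynomials give

$$\|\partial_{v_1}\cdots\partial_{v_r}\varphi\|_1\le\sqrt{r!}\,|v_1|\cdots|v_r| \tag{14}$$

for any directions $v_1,\ldots,v_r$. The plan is to approximate the Laplacian $\Delta\varphi$ by a signed mixture of monotone shifts of $\varphi$.

Let $\omega=\sqrt{KL}$, $S_0=K/(2e^2\omega)$ and $s_0=S_0/K^2$. By the extremal property of Chebyshev polynomials, every polynomial $p$ of degree at most $K$ satisfies

$$|p(0)|\le\Big(\frac{K+1}{K-1}\Big)^K\max_{[s_0,S_0]}|p|\le9\max_{[s_0,S_0]}|p| .$$

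By the Hahn–Banach theorem, there is a signed measure $\xi$ on $[s_0,S_0]$, of norm at most 9, with $\int p\,d\xi=p(0)$ for all such $p$. Let $q=\lceil3/\varepsilon\rceil+2$. Fix a finite signed measure $\xi'$ on $[-\frac12,\frac12]$ with $\int p\,d\xi'=p''(0)/2$ whenever $\deg p<q$.

Let $v_i=e_1+\cdots+e_{i-1}+e_i/2$. Let $\Pi_i$ be the image of $x^{-2}e^{-\omega x}\xi(dx)\xi'(dy)$ under $(x,y)\mapsto x(v_i+ye_i)$, and let $\Pi=\sum_{i\le L}\Pi_i$. Then $\Pi$ has total mass zero and is carried by non-negative non-increasing vectors. Put $f_i(x)=e^{-\omega x}\partial_i^2\varphi(\cdot-xv_i)$. Taylor's theorem in $y$ and (14) give

$$\Big\|\Pi_i*\varphi-\tfrac12\int f_i(x)\,\xi(dx)\Big\|_1\le CS_0^{q-2}\le C/N .$$

Also $\|f_i^{(K)}(x)\|_1\le(K+2)(2\omega)^K$ for $x\ge0$, by (14) and Leibniz's rule. So Taylor's theorem in $x$ gives

$$\Big\|\int f_i(x)\,\xi(dx)-\partial_i^2\varphi\Big\|_1\le9(K+2)\frac{(2\omega S_0)^K}{K!}\le CKe^{-K}.$$

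Summing over $i$ yields $\|\Pi*\varphi-\frac12\Delta\varphi\|_1\le CKL/N$.

Let $\Pi=\Pi^+-\Pi^-$ be the Jordan decomposition, and let $\Gamma^\pm_r$ be the compound Poisson law with Lévy measure $r\Pi^\pm$. These laws are also carried by non-negative non-increasing vectors. For $0<r<\tau^2$, differentiate

$$\Gamma_r^+*\Gamma^-_{\tau^2-r}*\mathcal N(0,(\tau^2-r)I)*\varphi$$

with respect to $r$. Since $\Pi$ has total mass zero, the derivative is the convolution of a probability measure with $\Pi*\varphi-\frac12\Delta\varphi$. So the densities at $r=0$ and $r=\tau^2$ differ by at most $C\tau^2KL/N\le C/N$ in $L^1$. Thus $\Gamma^-_{\tau^2}$ and $\Gamma^+_{\tau^2}$ satisfy the required inequality.

It remains to bound $u_1$. Under either law,

$$\log Ee^{\omega u_1}\le C\tau^2L\int x^{-2}(1-e^{-\omega x})\,|\xi|(dx)\le\frac{C\tau^2L\omega}{s_0}\le C\tau^2K^2L^2\le K .$$

Hence $u_1>2K/\omega=2\sqrt{K/L}$ has probability at most $e^{-K}\le1/N$. Conditioning on the complementary event gives $\pi_0$ and $\pi_1$. □

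**Theorem 2.** *As $N\to\infty$,*

$$R(\mathscr G)\asymp\begin{cases}N^{2/3}m^{-2}(\log N)^{-5/3}&\text{if }N^{1/3+\varepsilon}\le m\le N^{4/9-\varepsilon},\\[2pt] m^{-1/2}&\text{if }N^{4/9}\le m\le N.\end{cases}$$

**Proof.** The upper bounds are in Theorem 1. For the second lower bound, take $g\equiv p''$ under $\lambda_0$ and $g\equiv p''/(1+t)$ under $\lambda_1$. Then the values of $\gamma_1$ agree, and the other $\gamma_r$ differ by $O(t\nu)$. Lemma 3 gives $\mathrm{TV}\le Ct\sqrt m$, so $R(\mathscr G)\ge cm^{-1/2}$ for every $m\le N$.

Now let $N^{1/3+\varepsilon}\le m\le N^{4/9}$, $K=\lceil\log N\rceil$ and $L=\lceil C_1(K/\delta^2)^{1/3}\rceil$. Then $N^\varepsilon\le L\le m$ for large $N$. Divide the classes into blocks of length $L$. Let $p_k$ be constant on blocks and decrease by $(p''-p')/\lceil m/L\rceil$ from each block to the next. In the units of $u$ in (13), this step is at least $cL\delta$, which exceeds $2\sqrt{K/L}$ if $C_1$ is large.

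Let $t=c/(KL^2)$ with $c$ small. Use the priors of Lemma 5 independently in the blocks, taking marginals in an incomplete last block. Then $g\in\mathscr G$ under both priors, and the normal mixtures differ by at most $Cm/N=o(1)$. By Lemma 4,

$$R(\mathscr G)\ge t/3\asymp\delta^{4/3}K^{-5/3}\asymp N^{2/3}m^{-2}(\log N)^{-5/3}. \qquad\square$$

Between the two ranges of Theorem 2, the bounds just proved differ by a factor of order at most $(\log N)^{5/3}$. The exact order for $m$ just below $N^{4/9}$, and the rate for $m=N^{1/3+o(1)}$, are not determined here.

**Corollary.** *Let $Y_k\sim\mathcal N(\mu_k,\sigma^2)$, $k\le m$, be independent, where $1\le\sigma^2\le2$, $\mu_1\ge\cdots\ge\mu_m$ and $\mu_1-\mu_m\le m\delta$. If $m^{-3/8+\varepsilon}\le\delta\le m^{-\varepsilon}$, then the minimax error for $\sigma^2$, in the sense of Section 2.1, has exact order $\delta^{4/3}(\log m)^{-5/3}$.*

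**Proof.** Let $N=m^3\delta^2$. Then $m$ is in the first range of Theorem 2, with another $\varepsilon$. Form the refined weights with $Y_k$ in place of $n_k/\sqrt\nu$, and let

$$\hat\sigma^2=\frac{\sum w_i(Y_{3i+1}-Y_{3i+2})^2}{2\sum w_i}.$$

With $d_i=\mu_{3i+1}-\mu_{3i+2}$, the variable $G_i=\frac12(Y_{3i+1}-Y_{3i+2})^2-\sigma^2$ has mean $d_i^2/2$ and variance at most $C(1+d_i^2)$. So the proofs of Lemma 2 and Theorem 1 apply, with normal tails in place of Bernstein's inequality. For the lower bound, add the priors of Lemma 5 to a staircase with steps $2\sqrt{K/L}$, with $L$ as in the last proof. □

## 5. Consistency

**Theorem 3.** *Let $N\to\infty$ with $m\le N$. Then*

(a) $R(\mathscr G)\to0$ *if and only if* $m^3\log m/N\to\infty$;

(b) $R(\mathscr G_1)\to0$ *if and only if* $m^4/N\to\infty$.

**Proof.** *Sufficiency.* By Theorem 1, it may be assumed that $m\le N^{2/5}$. Use only the classes $k\le am/2$. For these, $\mu_k\asymp\nu$, and $\max|n_k/\mu_k-1|\to0$ in probability by Bernstein's inequality. For a contrast $\sum c_kn_k$ and a trial value $\lambda'\in[N,2N]$, let

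$$Z(\lambda')=\sum c_kn_k\Big/\Big[\sum c_k^2v_{\lambda'}(n_k)\Big]^{1/2}.$$

With probability tending to one, the following holds for all contrasts and all $\lambda'$ with $|\lambda'/\lambda-1|\ge\zeta$. Replacing $\lambda$ by $\lambda'$ multiplies $Z$ by a factor of at least $1+c\zeta$ if $\lambda'>\lambda$, and of at most $1-c\zeta$ if $\lambda'<\lambda$. So it suffices to find a normalized maximum, or mean absolute value, $T(\lambda')$ of such ratios for which $T(\lambda)\to1$ in probability. The minimizer of $|T(\lambda')-1|$ is then consistent.

Let $Z^0$ denote a contrast standardized by its true mean and variance. Its jumps are $O(\nu^{-1/2})$, so

$$\log Ee^{xZ^0}=x^2/2+O(|x|^3\nu^{-1/2}),\qquad|x|\le\sqrt\nu. \tag{15}$$

For (a), use the contrasts $n_{3i+2}-n_{3i+1}$, and let $T=\max_iZ_i/\sqrt{2\log m}$. By (15) and the Gärtner–Ellis theorem, $P\{Z_i^0>x\sqrt{2\log m}\}=m^{-x^2+o(1)}$ uniformly in $i$, for each $x>0$. So the maximum of $Z_i^0$ over any given set of at least $cm$ indices is $(1+o_p(1))\sqrt{2\log m}$.

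By (2), the $\eta_k$ inflate the variance of a contrast by more than a factor $1+\zeta$ for at most $C/\zeta$ indices, and these contribute at most $O_p(1)$ to the maximum. All the contrasts have non-positive means, so $T(\lambda)\le1+o_p(1)$. At least half of them have $d_i\le C\delta$, and $\delta=o(\sqrt{\log m})$ by hypothesis. So $T(\lambda)\ge1-o_p(1)$.

For (b), it may be assumed by (a) that $m\le N^{1/3}$. Then $1\le\delta^2=o(m)$. Choose $L$ with $\delta^2/L\to0$ and $L/m\to0$, and divide the classes in use into blocks of length $L$, discarding any remainder. Within a block, number the classes $1,\ldots,L$, let $\phi_k=\min(k,L-k)$, and use the contrast

$$\sum_{k=1}^{L-1}(-1)^k\phi_k(n_k-n_{k+1})=\sum_{k=1}^L(-1)^k(\phi_k+\phi_{k-1})n_k .$$

Its variance is of order $\nu L^3$, of which the $\eta_k$ contribute $O(\nu L^2)$.

Let $h_k$ be $J\lambda/m$ times the decrease of $g$ across class $k$. For $g\in\mathscr G_1$, one has $\mu_k-\mu_{k+1}=(h_k+h_{k+1})/2$. So the contrast has mean $\frac12\sum(-1)^kh_k(\phi_k-\phi_{k-1})$. The absolute values of these means, summed over all blocks, total at most $C\nu$. After standardization their average is $O(\delta/\sqrt L)=o(1)$. By (15), $E|Z^0|\to\sqrt{2/\pi}$ uniformly. The blocks are independent and their number tends to infinity, so $T=\sqrt{\pi/2}\times\text{average}\,|Z|$ has the required property.

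*Necessity.* Suppose that the relevant ratio is bounded along a subsequence, and restrict attention to it. Then $m\le N^{4/9}$ eventually, so Lemma 4 applies. It suffices to make $\mathrm{TV}<1-2\alpha$ with a fixed $t>0$.

For (a), let $q=\lceil\log(em)\rceil$, so that $q=O(\delta^2)$. Let $W$ follow the $q$-point Gauss quadrature law for $\mathcal N(0,1)$, as in Wu and Verdú (2010). Then $|W|\le2\sqrt q$, and its first $2q-1$ moments are those of $\mathcal N(0,1)$. Taylor's theorem and (14) give

$$\mathrm{TV}\big(\mathcal L(\tau W)*\mathcal N(0,1),\ \mathcal N(0,1+\tau^2)\big)\le\frac{(4q\tau^2)^q}{\sqrt{(2q)!}}\le(2e\tau^2)^q .$$

Let $p_k$ decrease in steps of $(p''-p')/m$. Take $u=0$ under $\lambda_0$, and $u_k=\tau_kW_k$ with independent copies $W_k$ under $\lambda_1$. For small $t$, the $|u_k|$ are at most a small multiple of $\delta$, so $g\in\mathscr G$. The normal mixtures differ by at most $m(Ct)^q\le(Cet)^q$, which is small with $t$.

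For (b), let $p_k$ be the class averages of $p''-\zeta x$, with $\zeta>0$ small. Take $u=0$ under $\lambda_0$, and independent $u_k\sim\mathcal N(0,\tau_k^2)$ under $\lambda_1$. Then the normal mixtures coincide. The continuous piecewise linear function $\phi$ with

$$\phi(k/m)=2\sum_{j\le k}(-1)^{k-j}u_j$$

has class averages $u_k$. So

$$g(x)=\frac m{J\lambda_h}\big[J\nu(p''-\zeta x)+\phi(x)\sqrt{\beta\nu}\big]$$

satisfies (13). If $\max|\phi|\le c\zeta\delta$, then $g\in\mathscr G_1$, and $g$ varies by at most $2\zeta/m$ on each class. By Kolmogorov's inequality, this event fails with probability at most $Ctm/(\zeta\delta)^2=O(t/\zeta^2)$. Condition on it and on $\max|u_k|\le\log N$.

Replacing $g$ by its class averages leaves $\gamma_1$ unchanged and moves the other $\gamma_r$ by $O(\zeta\nu/m)$. By Lemma 3, this changes the joint law of the counts by at most $C\zeta$. So Lemma 4 gives $\mathrm{TV}\le C\zeta+O(t/\zeta^2)+o(1)$. Choose first $\zeta$ and then $t$ small. □
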